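# THE COMPOSITE EXTRAGRADIENT-LIKE ALGORITHM WITHOUT A COMMON SOLUTION: SHARP CONTROL CONDITIONS AND SETS OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung's composite extragradient-like algorithm converges strongly when a variational inequality for an inverse-strongly monotone mapping and a fixed point problem for a strict pseudocontraction have a common solution. We study how far this hypothesis can be weakened. A necessary condition for convergence is that the limiting composite mapping have a fixed point. If the ratio of the two step sizes eventually stays on one side of its limit, we determine exactly which control sequences make this condition sufficient, and we identify the limit. The counterexamples lie in the plane. We then show that the possible sets of constant step sizes for which the algorithm converges are exactly the $F_\sigma$ subsets of the parameter rectangle. Every such set occurs for smooth mappings on $\mathbb R^3$, but not every one occurs for mappings on $\mathbb R^2$.

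*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25.

*Key words and phrases.* Composite extragradient-like algorithm, inconsistent problem, inverse-strongly monotone mapping, strictly pseudocontractive mapping, control conditions, counterexample.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $A$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$
on its domain. A mapping $T$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if $I-T$ is $\frac{1-k}2$-inverse-strongly monotone. We write $Fix(T)$ for the fixed point set of $T$ and put
$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\},\qquad \Omega=VI(C,A)\cap Fix(T).$$

For nonexpansive $T$, strongly convergent methods for finding a point of $\Omega$ are due to Iiduka and Takahashi [10], Chen, Zhang and Fan [7], and Jung [11]. In 2015, Jung [12] combined a composite step with Yamada's hybrid steepest descent method [17] and treated strict pseudocontractions on a closed subspace. His algorithm uses vanishing weights $\alpha_n$ and the mappings
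$$S_n=(k_nI+(1-k_n)T)P_C(I-\lambda_nA).$$
The sequences $\{\lambda_n\}$ and $\{k_n\}$ have bounded variation, so they have limits $\lambda$ and $r$, and $S_n$ tends to a mapping $S$. All these results assume $\Omega\ne\emptyset$.

On the other hand, inconsistent problems have been studied since the work of Cheney and Goldstein [8] on two projections; see Bauschke, Combettes and Reich [4] for two resolvents. For under-relaxed cyclic projections, Baillon, Combettes and Cominetti [2] observed that the existence of a fixed point can depend on the relaxation parameter. Cominetti, Roshchina and Williamson [9] showed that the cycles need not converge as this parameter vanishes. Bolte and Pauwels [5] gave other counterexamples in smooth convex optimization, and [18] treats sharp conditions for viscosity iterations with vanishing resolvent parameters.

For Jung's algorithm, the natural substitute for $\Omega\neq\emptyset$ is $Fix(S)\ne\emptyset$, without which the iterates are unbounded. The usual perturbation argument, based on Xu's lemma [16], then gives convergence if $|\lambda_n-\lambda|+|k_n-r|$ is summable or is $o(\alpha_n)$.

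In this paper, we show that two different scales are involved. Put
$$\rho_n=\frac{\lambda_n}{\lambda}-1,\qquad \theta_n=\frac{1-k_n}{1-r}-1,\qquad d_n=\theta_n-\rho_n. \tag{1.1}$$
Assume Jung's control conditions, and suppose that $d_n$ eventually has one sign, as happens when $\lambda_n/(1-k_n)$ is monotone. Then the algorithm converges for all data with $Fix(S)\ne\emptyset$ if and only if, in an averaged sense,
$$\rho_n^2/\alpha_n\to0\quad\text{and}\quad d_n/\alpha_n\to t\ \text{ for some }t\in\mathbb R$$
(Corollary 3.6). Thus the step sizes may deviate by $o(\sqrt{\alpha_n})$ if their ratio is kept fixed. The number $t$ appears in the variational inequality that selects the limit.

We also determine how the condition $Fix(S)\ne\emptyset$ can depend on $(\lambda,r)$. It holds on an $F_\sigma$ set, and every $F_\sigma$ set occurs with $H=C=\mathbb R^3$, an affine $T$, and the gradient $A$ of a $C^\infty$ convex function (Theorem 3.9). For example, the algorithm with constant step sizes may converge exactly when both are rational, or may fail at exactly one interior pair. The latter is impossible when $H=C$ has dimension at most two (Theorem 3.10).

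## 2. Preliminaries and lemmas

We refer to [3] for the following standard facts. The projection $P_C$ is firmly nonexpansive, and $z=P_Cx$ if and only if $x-z$ belongs to the normal cone $N_C(z)$. If $A$ is $\alpha$-inverse-strongly monotone and $\lambda>0$, then
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2. \tag{2.1}$$
If such an $A$ is defined on all of $H$, then $A^{-1}-\alpha I$ is maximal monotone. A $\frac1\alpha$-Lipschitzian gradient of a convex function on $H$ is $\alpha$-inverse-strongly monotone. We also use
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle. \tag{2.2}$$

**Lemma 2.1** ([3]). *Let $S:H\to H$ be nonexpansive. Then $Fix(S)$ is closed and convex. If $x_n-Sx_n\to0$, then every weak limit of a subsequence of $\{x_n\}$ lies in $Fix(S)$.*

**Lemma 2.2** ([17]). *Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $0<\mu<2\eta/\kappa^2$, and put $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Then $I-s\mu F$ is $(1-s\tau)$-Lipschitzian for $0\le s\le1$.*

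**Lemma 2.3.** *Let $M_1,M_2$ be maximal monotone on $\mathbb R^m$. Each domain lies between a convex set and its closure. If the relative interiors of the domains meet, then $M_1+M_2+cI$ has a zero for every $c>0$. For $m=1$, it suffices that the domains meet.*

*Proof.* The first two assertions follow from [14, Theorem 12.41 and Corollary 12.44] and Minty's theorem. Let $m=1$, and suppose that the domains meet but their relative interiors do not. Then one domain is a point, or the two intervals touch at an endpoint. In both cases, the value of $M_1+M_2$ at the common point is $\mathbb R$. □

Let $\alpha_n\in[0,1)$ and $\sum\alpha_n=\infty$. A *window* is a finite interval $J$ of positive integers with $\sum_{n\in J}\alpha_n\le2$. For a real sequence $\{c_n\}$, define
$$[\![c_n]\!]=\lim_{m\to\infty}\ \sup\Big\{\Big|\sum_{n\in J}c_n\Big|: J\text{ is a window},\ \min J\ge m\Big\}\in[0,\infty].$$
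The condition $[\![c_n]\!]=0$ is the Kushner–Clark condition of stochastic approximation [13]; see [15] for its necessity in that setting.

Clearly $[\![\cdot]\!]$ is subadditive, $[\![\alpha_n]\!]\le2$, and $[\![c_n]\!]=0$ if $\sum c_n$ converges. If $\{b_n\}$ is bounded and $[\![\,|c_n|\,]\!]<\infty$, then
$$[\![b_nc_n]\!]\le[\![\,|c_n|\,]\!]\limsup_{n\to\infty}|b_n|. \tag{2.3}$$
Part (ii) of the next lemma is a variant of Xu's lemma [16].

**Lemma 2.4.** (i) *If $[\![c_n]\!]=0$, $\{b_n\}$ is bounded and $[\![\,|b_{n+1}-b_n|\,]\!]<\infty$, then $[\![b_nc_n]\!]=0$.*

(ii) *If $0<\delta\le1$, $s_n\ge0$ and $s_{n+1}\le(1-\delta\alpha_n)s_n+c_n$, then*
$$\limsup_{n\to\infty} s_n\le\frac{2[\![c_n]\!]}{1-\exp(-\delta)}.$$

*Proof.* Subintervals of windows are windows, so (i) follows by summation by parts.

For (ii), partition the positive integers into windows $[m_j,m_{j+1})$ on each of which the $\alpha_n$ sum to at least $1$. For $m_j<n\le m_{j+1}$,
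$$s_n\le s_{m_j}\prod_{m_j\le i<n}(1-\delta\alpha_i)+\sum_{m_j\le i<n}c_i\prod_{i<h<n}(1-\delta\alpha_h).$$
The coefficients of $c_i$ lie in $[0,1]$ and are nondecreasing in $i$. By summation by parts, the last sum is at most $[\![c_n]\!]+o(1)$ as $j\to\infty$. Taking $n=m_{j+1}$ gives $\limsup_j s_{m_j}\le[\![c_n]\!]/(1-\exp(-\delta))$. The estimate for general $n$ now gives the assertion. □

The following mapping is built from the smoothing function of Chen and Harker [6].

**Lemma 2.5.** *Let $\chi:\mathbb R\to[0,\infty)$ be nonexpansive, and put*
$$g(u,s)=\tfrac12\Big(\sqrt{u^2+\chi(s)^2}-u\Big),\qquad M(u,s)=(-g(u,s),s).$$
*Then $M$ is $\frac34$-inverse-strongly monotone on $\mathbb R^2$. Moreover, $0\le g(u,s)\le\chi(s)/2$ for $u\ge0$, and $g(u,s)\ge\chi(s)^2/6$ if $u,\chi(s)\in[0,1]$.*

*Proof.* Write $g=g(u,s)$ and $b=u+g$. Then $g,b\ge0$ and $gb=\chi(s)^2/4$. With primes denoting the values at a second point,
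$$-(g-g')(b-b')=gb'+g'b-gb-g'b'\ge-\big(\sqrt{gb}-\sqrt{g'b'}\big)^2\ge-\tfrac14(s-s')^2.$$
Hence
$$-(g-g')(u-u')+(s-s')^2\ge(g-g')^2+\tfrac34(s-s')^2,$$
which proves the first assertion. The bounds follow from $gb=\chi(s)^2/4$, since $g\le b$ for $u\ge0$, and $b\le3/2$ for $u,\chi(s)\in[0,1]$. □

## 3. Main results

The following assumptions are in force in this section.

- $C$ is a nonempty closed convex subset of a real Hilbert space $H$.
- $A:H\to H$ is $\alpha$-inverse-strongly monotone.
- $T:C\to C$ is $k$-strictly pseudocontractive, and $G=I-T$.
- $F$, $\mu$ and $\tau$ are as in Lemma 2.2.
- $V:H\to H$ is $l$-Lipschitzian, $\gamma\ge0$, and $\delta:=\tau-\gamma l>0$.

We do not assume $\Omega\ne\emptyset$. Put $B=\mu F-\gamma V$. Then $I-B$ is $(1-\delta)$-Lipschitzian, so $B$ is $\delta$-strongly monotone.

The setting of [12], where $C$ is a closed subspace, is the case $H=C$ after $A$ is replaced by $P_CA$. All our counterexamples belong to that setting. Our $\tau$ is the one in [12, Lemma 2.6]; the term "$1-$" is missing from the list of assumptions in [12, Section 3].

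We call the control sequences *admissible* if

(i) $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $\beta_n\ge0$ and $\sup\beta_n<1$;

(iii) $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$, $k_n\ge k$ and $\sup k_n<1$;

(iv) $\{\alpha_n\}$, $\{\beta_n\}$, $\{\lambda_n\}$ and $\{k_n\}$ have bounded variation.

These are the conditions of [12, Theorem 3.2], except that we do not require $k_n\le\lim k_n$. Controls are always assumed admissible. Let $\beta,\lambda,r$ be the limits of $\beta_n,\lambda_n,k_n$, and put $\sigma_n=1-k_n$ and $\sigma=1-r$. By (2.1), the mappings
$$S_n=(I-\sigma_nG)P_C(I-\lambda_nA),\qquad S=S_{\lambda,r}=(I-\sigma G)P_C(I-\lambda A)$$
are nonexpansive. Also $S_n\to S$ uniformly on bounded sets. We write $K=Fix(S)$ and use the notation (1.1).

**Algorithm 3.1** (Jung [12]). Starting from $x_1\in C$, compute
$$\begin{cases}y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)S_nx_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n.\end{cases} \tag{3.1}$$
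Its minimum norm version, with $F=I$, $\mu=1$ and $V=0$, is
$$y_n=(1-\alpha_n)S_nx_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n. \tag{3.2}$$

The first lemma explains the two scales. When distances are measured from a suitably moving point, $\rho_n$ enters only through its square.

**Lemma 3.2.** *Let $K\ne\emptyset$. The gap vector $w=p-P_C(p-\lambda Ap)$ does not depend on $p\in K$. If $\Omega\ne\emptyset$, then $w=0$ and $K=\Omega$. For $p\in K$, put $p_n=p+\rho_nw$. Then*
$$\|S_nx-p_n-d_nw\|^2\le\|x-p_n\|^2+L\rho_n^2,\qquad\forall x\in H, \tag{3.3}$$
*where $L=\|w\|^2\sup_n\lambda_n/(2\alpha-\lambda_n)$.*

*Proof.* Let $p,p'\in K$. Each of the three nonexpansive factors of $S$ must preserve the distance between the corresponding points. By (2.1), $Ap=Ap'$. By firm nonexpansiveness, $I-P_C$ has the same value at $p-\lambda Ap$ and $p'-\lambda Ap'$. Thus $w$ is independent of $p$.

Clearly $\Omega\subset K$, and a point of $\Omega$ gives $w=0$. If $w=0$, every $p\in K$ satisfies $p=P_C(p-\lambda Ap)$ and $Gp=0$, so $K=\Omega$.

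Now put $z=p-w$. Then $\sigma Gz=-w$ and $\nu:=w-\lambda Ap\in N_C(z)$. Since $1+\rho_n>0$,
$$z=P_C\big(z+(1+\rho_n)\nu\big),\qquad (I-\sigma_nG)z=p+\theta_nw=p_n+d_nw.$$
Also $z+(1+\rho_n)\nu=p_n-\lambda_nAp$. With $v=Ax-Ap$, we obtain
$$\begin{aligned}\|S_nx-p_n-d_nw\|^2&\le\|x-p_n-\lambda_nv\|^2\\&\le\|x-p_n\|^2-\lambda_n(2\alpha-\lambda_n)\|v\|^2+2\lambda_n|\rho_n|\|w\|\|v\|.\end{aligned}$$
Maximizing over $\|v\|$ gives (3.3). □

**Lemma 3.3.** *Suppose that the sequence $\{x_n\}$ generated by (3.1) is bounded.*

(i) *All its weak subsequential limits lie in $K$. In particular, $K\ne\emptyset$.*

(ii) *For $p\in K$, put $\varphi_n(p)=\|x_n-p-\rho_nw\|^2$. There are a constant $L'$ and numbers $0\le\varepsilon_n\to0$ such that*
$$\begin{aligned}\varphi_{n+1}(p)-\varphi_n(p)\le{}&2\langle(1+\beta)d_nw-\alpha_nBx_n,\ x_n-p\rangle\\&+\varepsilon_n(\alpha_n+|d_n|)+L'(\rho_n^2+|\rho_{n+1}-\rho_n|).\end{aligned} \tag{3.4}$$

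*Proof.* For (i), we follow Steps 2 and 3 of the proof of [12, Theorem 3.2], which use only boundedness. The map taking $x_n$ to $x_{n+1}$ is $(1-\delta\alpha_n)$-Lipschitzian. On bounded sets, it is also Lipschitzian in the four controls. By condition (iv),
$$\|x_{n+1}-x_n\|\le(1-\delta\alpha_n)\|x_n-x_{n-1}\|+c_n,\qquad \sum|c_n|<\infty.$$
Lemma 2.4 gives $x_{n+1}-x_n\to0$. Next, $y_n-S_nx_n\to0$ and
$$\|x_n-y_n\|\le\|x_{n+1}-x_n\|+\beta_n\big(\|y_n-x_n\|+\|S_nx_n-y_n\|\big).$$
Hence each of $y_n$, $S_nx_n$, $S_ny_n$ and $Sx_n$ differs from $x_n$ by $o(1)$. Lemma 2.1 proves (i).

For (ii), (2.2), (3.3) and convexity give
$$\begin{aligned}\|S_nx_n-p_n\|^2&\le\|x_n-p_n\|^2+2d_n\langle w,S_nx_n-p_n\rangle+L\rho_n^2,\\ \|y_n-p_n\|^2&\le\|S_nx_n-p_n\|^2-2\alpha_n\langle\mu FS_nx_n-\gamma Vx_n,y_n-p_n\rangle,\\ \|x_{n+1}-p_n\|^2&\le\|y_n-p_n\|^2+2\beta_nd_n\langle w,S_ny_n-p_n\rangle+L\rho_n^2.\end{aligned}$$
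Add these inequalities. In the terms containing inner products, replace $y_n,S_nx_n,S_ny_n$ by $x_n$, $p_n$ by $p$, and $\beta_n$ by $\beta$. The resulting error is $o(1)(\alpha_n+|d_n|)$. Replacing $p_n$ by $p_{n+1}$ on the left costs $O(|\rho_{n+1}-\rho_n|)$. This proves (3.4). □

We consider three further conditions, which involve only the controls:

(C1) $[\![\rho_n^2]\!]=0$;

(C2) $[\![d_n-t\alpha_n]\!]=0$ for some $t\in\mathbb R$;

(C3) $[\![\,|d_n|\,]\!]<\infty$.

We say that $d_n$ *eventually has one sign* if $d_n\ge0$ for all large $n$, or $d_n\le0$ for all large $n$. In that case, (C2) implies (C3).

**Theorem 3.4.** *Assume $K\ne\emptyset$ and* (C1)–(C3). *Then the sequence generated by Algorithm 3.1 converges strongly to the unique $q\in K$ satisfying*
$$\langle(\gamma V-\mu F)q+(1+\beta)tw,\ q-p\rangle\ge0,\qquad\forall p\in K. \tag{3.5}$$

*Proof.* Put $\widetilde Bx=Bx-(1+\beta)tw$. The solutions of (3.5) are the fixed points of the contraction $P_K(I-\widetilde B)$, so $q$ exists and is unique. The proof has three steps.

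**Step 1.** *The sequence $\{x_n\}$ is bounded.* Fix $p\in K$, and put
$$D_n(x)=\max\{1,\|x-p_n\|\},\qquad b_n=L\rho_n^2+|d_n|\|w\|.$$
By (3.3), $D_n(S_nx)\le D_n(x)+b_n$ for every $x$. Since
$$y_n-p_n=(I-\alpha_n\mu F)S_nx_n-(I-\alpha_n\mu F)p_n+\alpha_n\gamma(Vx_n-Vp_n)-\alpha_nBp_n,$$
Lemma 2.2 yields
$$D_n(y_n)\le(1-\delta\alpha_n)D_n(x_n)+b_n+\alpha_n(1+\|Bp_n\|).$$
By convexity of $D_n$,
$$D_{n+1}(x_{n+1})\le(1-\delta\alpha_n)D_n(x_n)+2b_n+\alpha_n(1+\|Bp_n\|)+|\rho_{n+1}-\rho_n|\|w\|.$$
Boundedness follows from (C1), (C3), condition (iv) and Lemma 2.4(ii).

**Step 2.** *With $c_n=(1+\beta)(d_n-t\alpha_n)$, we have*
$$[\![c_n\langle v,x_n-q\rangle]\!]=0,\qquad\forall v\in H. \tag{3.6}$$
We know that $[\![c_n]\!]=0$ and $[\![\,|c_n|\,]\!]<\infty$. By (2.3), the vectors $v$ satisfying (3.6) form a closed linear subspace $W$. If $v\perp K-q$, then $\langle v,x_n-q\rangle\to0$ by Lemma 3.3(i), so $v\in W$.

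Let $p\in K$. The sequence $\{\varphi_n(p)\}$ is bounded. By (3.4), the sums of its positive increments over late windows are uniformly bounded. Therefore
$$[\![\,|\varphi_{n+1}(p)-\varphi_n(p)|\,]\!]<\infty,$$
and the same holds for $q$. Now
$$2\langle p-q,x_n-q\rangle=\varphi_n(q)-\varphi_n(p)+\|p-q\|^2+2\rho_n\langle p-q,w\rangle.$$
Lemma 2.4(i) gives $p-q\in W$. Thus $W$ contains both $K-q$ and its orthogonal complement, and $W=H$.

**Step 3.** *The sequence converges to $q$.* By Lemma 3.3(i) and (3.5), $\liminf\langle\widetilde Bq,x_n-q\rangle\ge0$. Strong monotonicity then gives
$$\langle\widetilde Bx_n,x_n-q\rangle\ge\delta\varphi_n(q)-o(1).$$
Since $(1+\beta)d_nw-\alpha_nBx_n=c_nw-\alpha_n\widetilde Bx_n$, inequality (3.4) implies
$$\varphi_{n+1}(q)\le(1-\delta\alpha_n)\varphi_n(q)+2c_n\langle w,x_n-q\rangle+c_n',$$
where $[\![c_n']\!]=0$. By (3.6) and Lemma 2.4(ii), $\varphi_n(q)\to0$. As $\rho_n\to0$, we conclude that $x_n\to q$. □

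We next construct a counterexample for each control sequence that violates (C1), and for each one that violates (C2) while $d_n$ eventually has one sign.

**Theorem 3.5.** *Suppose that* (C1) *fails, or that $d_n$ eventually has one sign and* (C2) *fails. Then there are an $\alpha$-inverse-strongly monotone $A$ and a nonexpansive $T$ on $H=C=\mathbb R^2$ such that $VI(C,A)$, $Fix(T)$ and $K$ are all nonempty, but the sequence (3.2) with $x_1=0$ does not converge.*

*Proof.* We write points as $(u,s)$, and put $e=(0,1)$ and $c=\min\{1,1/(2\alpha)\}$.

**Step 1.** *A family of problems.* Let $M_1,M_2$ be $\frac12$-inverse-strongly monotone mappings on $\mathbb R^2$ with a common zero. Define
$$Ax=cM_1x+\frac e\lambda,\qquad Tx=x-cM_2(x+e)+\frac e\sigma.$$
Then $A$ is $\alpha$-inverse-strongly monotone, $T$ is nonexpansive, and
$$S_nx=(I-c\sigma_nM_2)\big((I-c\lambda_nM_1)x-\rho_ne\big)+\theta_ne. \tag{3.7}$$
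A common zero belongs to $K$ and gives $w=e$. Conversely, for $p\in K$, Lemma 3.2 gives $\lambda Ap=e$, so $M_1p=0$ and then $M_2p=0$. Thus $K$ is the set of common zeros.

The sets $VI(C,A)$ and $Fix(T)$ are nonempty provided that
$$-\frac e{c\lambda}\in\operatorname{ran}M_1,\qquad \frac e{c\sigma}\in\operatorname{ran}M_2. \tag{3.8}$$
The numbers $c\lambda_n$ and $c\sigma_n$ lie in $[c_0,1]$ for some $c_0>0$.

**Step 2.** *The case where* (C1) *fails.* Take $M_1=M_2=M$ from Lemma 2.5, with $\chi$ to be chosen, and write $x_n=(u_n,s_n)$. By (3.7), the second coordinates do not depend on $\chi$, and
$$|s_{n+1}|\le(1-c_0)|s_n|+2(|\rho_n|+|\theta_n|).$$
Hence $s_n\to0$. Let $\Sigma_n$ be the set of second coordinates of the four points at which $M$ is evaluated in iteration $n$. This set is independent of $\chi$, and $\max_{s\in\Sigma_n}|s|\to0$. The first two of these coordinates are $s_n$ and $s_n'=(1-c\lambda_n)s_n-\rho_n$, so
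$$s_n^2+(s_n')^2\ge\rho_n^2/2. \tag{3.9}$$

Fix $0<\varepsilon<[\![\rho_n^2]\!]$. We choose successive finite intervals $I_1<J_1<I_2<J_2<\cdots$. Let $Z_j$ denote the set of nonzero numbers among $s_n,s_n'$ for $n\in I_j$. By taking each interval sufficiently late, we arrange that:

(a) $I_j$ is a window and $\sum_{n\in I_j}\rho_n^2\ge\varepsilon$;

(b) every $z\in Z_j$ satisfies $|z|\le1/2$, and $|z|\le1/(i\,|J_i|)$ for all $i<j$;

(c) $\sum_{n\in J_j}\alpha_n\ge1$, and $|s|<|z|/2$ whenever $n\in J_j$, $s\in\Sigma_n$ and $z\in Z_1\cup\dots\cup Z_j$.

Put $Z=\bigcup_jZ_j$ and
$$\chi(s)=\sup_{z\in Z}\max\{0,\ |z|/2-|s-z|\}.$$
This function is nonexpansive and satisfies $\chi(z)\ge|z|/2$ on $Z$. It vanishes at $0$ and for $|s|\ge1$, so $M(0,s)=(0,s)$ at those values of $s$. Thus $0$ is a common zero and (3.8) holds.

All first coordinates in the iteration are nonnegative, and Lemma 2.5 gives
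$$u_{n+1}\le(1-\alpha_n)u_n+2\max_{s\in\Sigma_n}\chi(s).$$
For $n\in J_j$, the last term is at most $1/(j|J_j|)$, by (b) and (c). Therefore
$$u_{1+\max J_j}\le\exp(-1)\,u_{\min J_j}+1/j.$$
If $\{x_n\}$ converges, it follows that $u_n\to0$. The lower bound in Lemma 2.5 then applies to the first two evaluations of $M$, and for large $n$,
$$u_{n+1}\ge(1-\alpha_n)\Big(u_n+\frac{c_0}6\big(\chi(s_n)^2+\chi(s_n')^2\big)\Big).$$
For $n\in I_j$ with $j$ large, this and (3.9) give
$$u_{n+1}-u_n+\alpha_nu_n\ge c_0\rho_n^2/96.$$
Sum over $I_j$. The left side tends to $0$, while the right side is at least $c_0\varepsilon/96$. Hence $\{x_n\}$ does not converge.

**Step 3.** *The remaining case.* Assume (C1), and assume that $d_n$ eventually has one sign. Put $\phi(s)=s^2/(1-s^2)$ for $|s|<1$, and consider the closed convex sets
$$Q_1=\{(u,s):s<1,\ u\ge\phi(\max\{s,0\})\},\qquad Q_2=\{(u,s):s>-1,\ u\ge\phi(\min\{s,0\})\}.$$
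For $x=(u,s)$, define
$$M_1x=x-P_{Q_1}x+\min\{s+1,0\}e,\qquad M_2x=x-P_{Q_2}x+\max\{s-1,0\}e.$$
Each $M_i$ is a sum of two firmly nonexpansive mappings, so it is $\frac12$-inverse-strongly monotone. It is also the gradient of half the sum of the squared distances to two intersecting convex sets. Hence the zero sets are $Q_1\cap\{s\ge-1\}$ and $Q_2\cap\{s\le1\}$, and
$$K=\{(u,s):|s|<1,\ u\ge\phi(s)\}.$$
Condition (3.8) holds because $M_1(0,s)=(s+1)e$ for $s<-1$ and $M_2(0,s)=(s-1)e$ for $s>1$.

Suppose that $x_n\to q=(u_*,s_*)$. Then $q\in K$, and we shall deduce (C2). Take any windows $J_j$ with $\min J_j\to\infty$, and put
$$a_j=\sum_{n\in J_j}\alpha_n,\qquad b_j=\sum_{n\in J_j}d_n.$$
For large $j$, we have $\sum_{n\in J_j}|d_n|=|b_j|$. Since $\varphi_n(p)$ converges and $B=I$, summing (3.4) gives, for each $p\in K$,
$$\langle(1+\beta)b_je-a_jq,\ q-p\rangle\ge-o(1)(1+|b_j|).$$
As $p$ ranges over $K$, the number $\langle e,q-p\rangle$ takes both signs. Therefore $\{b_j\}$ is bounded, and every limit point $(a_*,b_*)$ of $(a_j,b_j)$ satisfies
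$$(1+\beta)b_*e-a_*q\in N_K(q).$$
Whether $q$ is an interior or a boundary point, this cone is orthogonal to $v=(\phi'(s_*),1)$. Hence $b_*=ta_*$, where $t=\langle q,v\rangle/(1+\beta)$ does not depend on the windows. This proves (C2). So the sequence cannot converge if (C2) fails. □

Theorems 3.4 and 3.5 give the following characterization.

**Corollary 3.6.** *For admissible controls such that $d_n$ eventually has one sign, the following are equivalent:*

(a) *Algorithm 3.1 converges strongly for all data with $K\ne\emptyset$.*

(b) *The iteration (3.2) with $x_1=0$ converges for all data on $H=C=\mathbb R^2$ for which $VI(C,A)$, $Fix(T)$ and $K$ are nonempty.*

(c) *Conditions* (C1) *and* (C2) *hold.*

**Corollary 3.7.** *Suppose that admissible controls satisfy, for large $n$,*
$$\alpha_n=n^{-a},\qquad\lambda_n=\lambda(1+\rho n^{-b}),\qquad1-k_n=(1-r)(1+\theta n^{-b}),$$
*where $0<a\le1$, $b>0$ and $(\rho,\theta)\ne(0,0)$. Then Algorithm 3.1 converges strongly for all data with $K\ne\emptyset$ if and only if*
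$$b\ge a\quad\text{when }\rho\ne\theta,\qquad\qquad b>a/2\quad\text{when }\rho=\theta.$$
*In these cases, the limit solves (3.5) with $t=\theta-\rho$ if $b=a$, and with $t=0$ otherwise.*

*Proof.* We have $d_n/\alpha_n=(\theta-\rho)n^{a-b}$ and $\rho_n^2/\alpha_n=\rho^2n^{a-2b}$. There are arbitrarily late windows on which the $\alpha_n$ sum to at least $1$. Hence (C2) holds exactly when the first ratio has a finite limit, and (C1) holds exactly when the second tends to $0$. □

When $d_n$ changes sign, (C3) cannot be omitted from Theorem 3.4, even if the bound on $|d_n|/\alpha_n$ grows arbitrarily slowly.

**Example 3.8.** Let $0\le h_j\le j$ with $h_j\to\infty$, and put $\omega_j=2^{-j/2}$ for $j\ge0$. Take $k=k_n=\beta_n=0$, $\alpha_n=1/(n+1)$, and
$$\lambda_n=\alpha(1-d_n),\qquad d_n=\frac{h_j\cos(\omega_jn)}n\quad(2^j\le n<2^{j+1}).$$
This agrees with (1.1), with $\lambda=\alpha$ and $\rho_n=-d_n$. We have $|d_n|\le1/2$ and $\sum d_n^2<\infty$. On the $j$th block, both the variation and the partial sums of $d_n$ are $O(j2^{-j/2})$. So the controls are admissible, and (C1) and (C2) hold with $t=0$.

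Let $H=C$ be complex $\ell^2$, regarded as a real space, and let $U$ multiply the $j$th coordinate by $\exp(i\omega_j)$. Choose $v\in H$ with $\sup_jh_j|v_j|=\infty$. Put $Ax=v/\alpha$ and $Tx=U(x+v)$. Then $S_nx=U(x+d_nv)$ and $0\in K$. For $m=2^j$, (3.2) gives
$$2m\,x_{2m}-mU^mx_m=h_j\sum_{n=m}^{2m-1}\cos(\omega_jn)U^{2m-n}v.$$
The $j$th coordinate on the right has modulus $h_j|v_j|\,(m/2+O(\sqrt m))$. Hence $\{x_n\}$ is unbounded.

We now turn to the hypothesis $K\ne\emptyset$. On the rectangle $\Pi=(0,2\alpha)\times[k,1)$, define
$$N(\lambda,r)=\inf\{\|p\|:p\in Fix(S_{\lambda,r})\}\in[0,\infty],\qquad E(A,T)=\{(\lambda,r)\in\Pi:N(\lambda,r)<\infty\}.$$
If $(\lambda,r)\in E(A,T)$, then Algorithm 3.1 with $\lambda_n\equiv\lambda$ and $k_n\equiv r$ converges strongly by Theorem 3.4, and the limit of (3.2) has norm $N(\lambda,r)$. If $(\lambda,r)\notin E(A,T)$, then all admissible controls with these limits give unbounded iterates, by Lemma 3.3(i). We therefore call $E(A,T)$ the *set of convergence*.

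**Theorem 3.9.** (i) *The function $N$ is lower semicontinuous, and $E(A,T)$ is an $F_\sigma$ subset of $\Pi$.*

(ii) *Let $N_0:\Pi\to(0,\infty]$ be lower semicontinuous with $\inf N_0>0$. On $H=C=\mathbb R^3$, there are an affine nonexpansive $T$ and an $\alpha$-inverse-strongly monotone $A=\nabla f$, with $f$ convex and $C^\infty$, such that $VI(C,A)$ and $Fix(T)$ are nonempty and $N=N_0$.*

(iii) *Every $F_\sigma$ subset of $\Pi$ is the set of convergence of such a pair.*

*Proof.* **Step 1.** *Proof of* (i). Let $(\lambda_j,r_j)\to(\lambda,r)$ in $\Pi$ with $N(\lambda_j,r_j)\le R$. Choose $p_j\in Fix(S_{\lambda_j,r_j})$ with $\|p_j\|\le R$. Then $p_j-S_{\lambda,r}p_j\to0$. By Lemma 2.1, a weak subsequential limit is a fixed point of $S_{\lambda,r}$ of norm at most $R$. Thus the sets $\{N\le R\}$ are closed, and their union over $R\in\mathbb N$ is $E(A,T)$.

**Step 2.** *Two coordinates record the parameters.* Conjugating $A$ and $T$ by a dilation multiplies $N$ by a constant and preserves the required properties. So we may assume $N_0\ge2$. Write points as $(\xi,\zeta)\in\mathbb R^2\times\mathbb R$, put $a=1/(2\alpha)$, and define
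$$T(\xi_1,\xi_2,\zeta)=\Big(1,\frac{\xi_2+1}2,\zeta\Big).$$
At a point where $A(\xi,\zeta)=(a\xi,0)$, the fixed point equation for $S_{\lambda,r}$ is equivalent to
$$\frac1{\xi_1}=1-a\lambda+\frac{a\lambda}\sigma,\qquad\frac1{\xi_2}=1-a\lambda+\frac{2a\lambda}\sigma. \tag{3.10}$$
Denote its solution by $\xi(\lambda,r)\in(0,1]^2$. Since
$$a\lambda=1-\frac2{\xi_1}+\frac1{\xi_2},\qquad \frac{a\lambda}{\sigma}=\frac1{\xi_2}-\frac1{\xi_1},$$
the map $(\lambda,r)\mapsto\xi(\lambda,r)$ is a homeomorphism onto its image. On $X=\xi(\Pi)\cup\{0\}$, define
$$m(0)=0,\qquad m(\xi(\lambda,r))=\sqrt{N_0(\lambda,r)^2-\|\xi(\lambda,r)\|^2}.$$
Then $m:X\to[0,\infty]$ is lower semicontinuous.

**Step 3.** *Construction of $f$.* There are nonnegative $m_j\in C_c^\infty(\mathbb R^2)$ with $\sup_jm_j=m$ on $X$. Indeed, fix a smooth bump function with values in $[0,1]$ that equals $1$ near the origin. Apply all rational translations, positive rational dilations and nonnegative rational multiples, and keep the functions that do not exceed $m$ on $X$. By lower semicontinuity, their supremum on $X$ is $m$.

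Let $\psi(s)=0$ for $s\le0$, and $\psi(s)=\int_0^s\exp(-1/u)\,du$ for $s>0$. This function is smooth and convex, $0\le\psi'\le1$, and $\psi''$ is bounded. Put $\ell_j(\xi,\zeta)=m_j(\xi)-\zeta$ and
$$f(\xi,\zeta)=\frac a2\|\xi\|^2+\sum_j\varepsilon_j\psi(\ell_j(\xi,\zeta)).$$
The Hessian of $\psi\circ\ell_j$ is
$$\psi''(\ell_j)\nabla\ell_j\nabla\ell_j^{\mathsf T}+\psi'(\ell_j)\begin{pmatrix}\nabla^2m_j&0\\0&0\end{pmatrix}.$$
Let $R_j<\infty$ bound the sum of the norms of these two matrices. Choose $\varepsilon_j>0$ so small that $\sum\varepsilon_jR_j\le a$ and that the series converges locally uniformly with all its derivatives.

The first matrix is positive semidefinite. The second acts only on the $\xi$ variables, where the quadratic term contributes $aI$. Consequently $0\le\nabla^2f\le2aI$. Thus $f$ is convex and $A=\nabla f$ is $\alpha$-inverse-strongly monotone.

**Step 4.** *The fixed points.* Since $T$ preserves $\zeta$, a fixed point of $S_{\lambda,r}$ must satisfy
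$$0=\partial_\zeta f=-\sum_j\varepsilon_j\psi'(m_j(\xi)-\zeta).$$
This is equivalent to $\zeta\ge\sup_jm_j(\xi)$. At every such point, $A(\xi,\zeta)=(a\xi,0)$. By (3.10),
$$Fix(S_{\lambda,r})=\{(\xi(\lambda,r),\zeta):\zeta\in\mathbb R,\ \zeta\ge m(\xi(\lambda,r))\}.$$
Hence $N=N_0$. Also $A(0,0,0)=0$ and $T(1,1,0)=(1,1,0)$. This proves (ii).

For (iii), write the given set as an increasing union of relatively closed sets $E_j$, $j\ge1$. Apply (ii) to
$$N_0(\lambda,r)=1+\inf\{j:(\lambda,r)\in E_j\}.\qquad\square$$

In the setting of [12], three is the least dimension in which Theorem 3.9(iii) holds. The proof uses the dual form of the fixed point equation, as in [1, 4].

**Theorem 3.10.** *Let $H=C$ have dimension at most two, and let $(\lambda_0,r_0)\in(0,2\alpha)\times(k,1)$. If $E(A,T)$ contains a punctured neighbourhood of $(\lambda_0,r_0)$, then it contains $(\lambda_0,r_0)$.*

*Proof.* By adding coordinates on which $A$ and $G$ vanish, we may assume $H=\mathbb R^2$. We use $\lambda$ and $h=\lambda/(1-r)$ as parameters, with centre $(\lambda_0,h_0)$.

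**Step 1.** *Reduction to a scalar inclusion.* A point $x$ is fixed by $S_{\lambda,r}$ exactly when $v=Ax$ satisfies $G(x-\lambda v)=-hv$. So a fixed point exists exactly when
$$0\in A^{-1}v-G^{-1}(-hv)-\lambda v \tag{3.11}$$
for some $v$. The right side is the sum of two maximal monotone operators, with domains $\operatorname{ran}A$ and $-h^{-1}\operatorname{ran}G$, and the identity multiplied by
$$\alpha+\frac{h(1-k)}2-\lambda\ \ge\ \alpha-\frac\lambda2>0. \tag{3.12}$$
If the relative interiors of these domains meet for $h=h_0$, Lemma 2.3 finishes the proof. Otherwise there are a unit vector $\nu$ and $c\in\mathbb R$ with
$$\langle\nu,Ax\rangle\le c\le-h_0^{-1}\langle\nu,Gz\rangle,\qquad\forall x,z\in H.$$
A solution $v$ of (3.11) then satisfies
$$\langle\nu,v\rangle\le c\le(h/h_0)\langle\nu,v\rangle\le(h/h_0)c.$$
Solutions exist for $h$ on both sides of $h_0$. Hence $c=0$, and every solution is orthogonal to $\nu$.

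Let $e$ be a unit vector orthogonal to $\nu$, and define
$$\Gamma_1(s)=\{\langle x,e\rangle:Ax=se\},\qquad\Gamma_2(s)=\{-\langle z,e\rangle:Gz=-se\}.$$
The values of these relations are intervals, possibly empty. The relations are strongly monotone with constants $\alpha$ and $(1-k)/2$.

If $Ax=se$ and $u>0$, then
$$\alpha\|A(x+u\nu)-Ax\|^2\le u\langle A(x+u\nu),\nu\rangle\le0.$$
Thus $A^{-1}(se)$ is invariant under translation in the direction $\nu$, and so is $G^{-1}(-se)$. Translating $x$ or $z$ accordingly, we can always match their $\nu$ coordinates. Therefore (3.11) is solvable exactly when there is $s\in\mathbb R$ with
$$\lambda s\in\Gamma_1(s)+\Gamma_2(hs). \tag{3.13}$$
If $s=0$ solves (3.13) for one parameter pair, it does so for all of them. We may therefore assume that it does not.

**Step 2.** *The extended inclusion.* Extend $\Gamma_i$ to a maximal monotone relation $\widehat\Gamma_i$ with the same strong monotonicity constant. By (3.12), the inclusion
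$$\lambda s\in\widehat\Gamma_1(s)+\widehat\Gamma_2(hs) \tag{3.14}$$
has at most one solution. In the punctured neighbourhood, its solution must therefore be nonzero and solve (3.13).

For $h=h_0$, the domains of the two terms meet, because there are solutions with $\lambda\ne\lambda_0$. By Lemma 2.3, (3.14) has a solution $s_0$ at the centre. We have $s_0\ne0$, since otherwise $0$ would solve (3.14) for all parameters. Write
$$\lambda_0s_0=\xi_1+\xi_2,\qquad\xi_1\in\widehat\Gamma_1(s_0),\quad\xi_2\in\widehat\Gamma_2(h_0s_0).$$

**Step 3.** *The number $s_0$ solves (3.13) at the centre.* Suppose first that $\lambda_0s_0$ is interior to $\widehat\Gamma_1(s_0)+\widehat\Gamma_2(h_0s_0)$. Then $s_0$ solves (3.14), and hence (3.13), at $(\lambda,h_0)$ for nearby $\lambda$ on both sides of $\lambda_0$. The set $\Gamma_1(s_0)+\Gamma_2(h_0s_0)$ is an interval, so it contains $\lambda_0s_0$.

Otherwise, $\xi_1$ and $\xi_2$ are endpoints of their respective intervals. For a maximal monotone relation on $\mathbb R$, a finite endpoint of a value is a one-sided limit of nearby values, and all but countably many nonempty values are singletons. So there are points $(s',\xi')$ arbitrarily close to $(h_0s_0,\xi_2)$ with $s'\ne h_0s_0$ and $\widehat\Gamma_2(s')=\{\xi'\}$. The parameters
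$$h=s'/s_0,\qquad\lambda=(\xi_1+\xi')/s_0$$
lie in the punctured neighbourhood, and $s_0$ solves (3.14) for them. Thus $s_0$ solves (3.13) for them, which forces $\xi_1\in\Gamma_1(s_0)$.

Similarly, take $(s',\xi')$ close to $(s_0,\xi_1)$ with $s'\ne s_0$ and $\widehat\Gamma_1(s')=\{\xi'\}$. For $h=h_0s_0/s'$ and $\lambda=(\xi'+\xi_2)/s'$, the solution is $s'$, and we obtain $\xi_2\in\Gamma_2(h_0s_0)$. Hence (3.13) holds at the centre. □

**Remark 3.11.** 1) When $\Omega\ne\emptyset$, we have $w=0$, and $\rho_n$ and $d_n$ disappear from (3.3). This is why [12] needs no condition on how fast $\lambda_n$ and $k_n$ converge. Theorem 3.5 shows that bounded variation alone does not suffice when $\Omega\ne\emptyset$ is weakened to $K\neq\emptyset$.

2) Without a common solution, the composite step can change the limit. On $H=C=\mathbb R$, take $Ax=1/\lambda$ and $Tx=x+1/\sigma$. Then $K=\mathbb R$ and $w=1$. Under (C1)–(C3), the iteration (3.2) converges to $(1+\beta)t$, which is the minimum norm point of $K$ only if $t=0$.

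3) Condition (C1) is necessary for convergence on all data with $K\ne\emptyset$, with no sign assumption. If $d_n$ changes sign infinitely often, we have the sufficient conditions of Theorem 3.4 and the obstruction of Example 3.8, but we do not claim an exact criterion.
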